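# Stationary tails and extremal dependence of conditional extremes chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Markov chain is a conditional model whose marginal distribution is given only implicitly. We find the tail of this distribution for chains that follow the conditional extremes model $X_{t+1}=\alpha X_t+X_t^{\beta}Z_{t+1}$ above a threshold, where $0\le\alpha<1$ and $0<\beta<1$. We assume that the residual density is bounded and has a Weibull-type expansion with leading term $\exp(-\gamma z^\delta)$, and that large jumps from below the threshold are sufficiently rare. The stationary density is then asymptotic to $\exp\{-W(y)+A\log^2y+B\log y\}\,\Pi(\log y)$. Here $W$ is a computable finite sum of powers of leading degree $\delta(1-\beta)$, the constants $A$ and $B$ are computable, and $\Pi$ is positive and periodic. This is a counterpart of the Kesten–Goldie theorem for asymptotically independent chains. The function $\Pi$ can be non-constant even for Weibull residuals. Under the same assumptions, we obtain the coefficient of asymptotic independence at every lag and a Gaussian conditional limit for the reversed chain. The method also gives the stationary tail of the first-order Gaussian $\beta$-ARCH model.

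## 1 Introduction

Storms, heatwaves and volatile markets persist over time, so the risk they pose depends on both the size and the duration of their extremes. Such series are usually modelled through the distribution of $X_{t+1}$ given $X_t$. The stationary distribution is then fixed by the model, but it is rarely available in closed form.

A standard description of the transition from a large value is the conditional extremes model of Heffernan and Tawn (2004), henceforth the HT model. In the form given by Keef et al. (2013), it reads
$$
X_{t+1}=\alpha X_t+X_t^{\beta}Z_{t+1}\qquad\text{when }X_t>u, \tag{1}
$$
with independent, identically distributed residuals $Z_t$. Winter and Tawn (2016) apply it to heatwaves, and Papastathopoulos et al. (2017) derive limits of this type for chains with known margins.

Tendijck et al. (2022) ask which marginal tails and which extremal dependence a conditional model implies. Using an extension of the Laplace approximation, they study one step of (1) on Laplace margins, with $\mathbb P(Z>z)=\exp(-\gamma z^\delta)$. They show that $\delta\ge(1-\beta)^{-1}$ is necessary, and they calculate the coefficient of asymptotic independence of Ledford and Tawn (1996). Their calculation starts from a known distribution for the conditioning variable. We answer their question for the chain itself, where that distribution is the unknown. At lag $n$, the dependence coefficient is
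$$
\eta_n:=\lim_{y\to\infty}\frac{\log \mathbb P(X_0>y)}{\log \mathbb P(X_0>y,\ X_n>y)}. \tag{2}
$$

Sharp stationary tails are known at both ends of the range of $\beta$. For $\beta=1$, renewal theory gives power laws (Kesten, 1973; Goldie, 1991), with extensions to ARCH errors and asymptotically linear maps (Borkovec and Klüppelberg, 2001; Alsmeyer et al., 2021). For $\beta=0$, the linear autoregression is a weighted sum of independent variables, which Rootzén (1987) and Klüppelberg and Lindner (2005) treat for light-tailed residuals. Neither structure is available when $0<\beta<1$. There the closest results we know are the tail bounds of Diebolt and Guégan (1993) and Guégan and Diebolt (1994), and exactly solvable chains such as that of McKenzie (1982). Logarithmic asymptotics are known for the related thin-tailed perpetuities (Hitczenko and Wesołowski, 2009).

We treat all $0\le\alpha<1$ and $0<\beta<1$, for bounded residual densities with a Weibull-type expansion of any index $\delta>0$. We assume that direct jumps from below the threshold are rarer than extremes built up by (1). We determine the stationary density up to a periodic factor and a relative error $O(y^{-\varepsilon})$. The periodic factor takes the place of Goldie's constant and, like that constant, is not explicit in general. As consequences, we find exactly which of these residual densities give a tail of Laplace order, calculate every $\eta_n$, and identify the conditional extremes limit of the reversed chain.

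Section 2 gives a general theorem for real-valued first-order chains and illustrates it. Sections 3 and 4 apply it to the HT model and the $\beta$-ARCH model. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Motivation

Let $(X_t)_{t\in\mathbb Z}$ be a stationary Markov chain with marginal law $\mu$, on a subset of $\mathbb R$ that contains a right half-line. Suppose that, from every state $x$, the transition law has a density $k(x,y)$ on some fixed half-line $y>y_0$. On that half-line, $\mu$ has the density
$$
p(y)=\int k(x,y)\,\mu(\mathrm dx). \tag{3}
$$

For models such as (1), the integral is dominated by $x\approx\rho y$ for some $\rho\in(0,1)$. A Laplace approximation therefore only expresses $p(y)$ in terms of $p$ near $\rho y$, which is equally unknown. The number of approximations needed to reach the body of the distribution is of order $\log y$.

Each approximation contributes a power of the current level, and their product gives a factor $\exp(A\log^2y)$. The most likely path $y,\rho y,\rho^2y,\dots$ also retains the value of $\log y$ modulo $\log(1/\rho)$, which suggests a periodic factor. To prove this, we must control an unbounded number of approximations, and we have no prior information on the regularity of $p$.

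### 2.2 Iterating the Laplace approximation

Write $x_+=\max(x,0)$. We assume that the following conditions hold for some $\nu,\lambda>0$ and $\rho\in(0,1)$.

**(C1)** Uniformly for $r$ in a neighbourhood of $\rho$, as $y\to\infty$,
$$
\log k(ry,y)=-\sum_{j=0}^{d}S_j(r)\,y^{\nu_j}+\tau\log y+O(y^{-\varepsilon}),
$$
where $\nu=\nu_0>\dots>\nu_d=0$, $\tau\in\mathbb R$, $\varepsilon>0$ and the $S_j$ are infinitely differentiable. The function $\Psi(r):=S_0(r)-\lambda(1-r^\nu)$ satisfies $\Psi(\rho)=\Psi'(\rho)=0<\Psi''(\rho)$.

**(C2)** For each $w>0$ there is a $c>0$ such that, for all large $y$ and all states $x$ with $|x/y-\rho|\ge w$,
$$
k(x,y)\le\exp\{\lambda x_+^\nu-\lambda y^\nu-c\max(x,y)^\nu\}.
$$

**(C3)** There is a set $\mathcal D$ with $\mu(\mathcal D)>0$ such that $k$ is bounded away from zero on $\mathcal D\times K$ for each compact $K\subset(y_0,\infty)$.

Conditions (C1) and (C2) say that the cheapest way to reach $y$ is from $\rho y$. Condition (C3) excludes gaps in the support. We set
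$$
L:=\log(1/\rho),\qquad \sigma:=\Psi''(\rho)^{-1/2}.
$$

**Theorem 1.** *Assume (C1)–(C3).*

*(i) There is a continuous, strictly positive function $\Pi$ with period $L$ such that, for some $\varepsilon>0$ and as $y\to\infty$,*
$$
p(y)=\exp\{-W(y)+A\log^2y+B\log y\}\,\{\Pi(\log y)+O(y^{-\varepsilon})\}. \tag{4}
$$
*Here $W(y)$ is $\lambda y^\nu$ plus a finite linear combination of powers with exponents in $(0,\nu)$, and*
$$
A=\frac{1+\tau-\nu/2}{2L},\qquad B=AL+\frac{\log(\sigma\sqrt{2\pi})-c_*}{L}. \tag{5}
$$
*The function $W$ and the constant $c_*$ are obtained from (C1) by a finite recursion, given in the proof. If $d=1$, then $W(y)=\lambda y^\nu$ and $c_*=S_1(\rho)$.*

*(ii) We have $\mathbb P(X_0>y)\sim p(y)/(\lambda\nu y^{\nu-1})$. In particular, $\mu$ is in the Gumbel domain of attraction.*

*(iii) There are numbers $r_y\to\rho$ such that, given $X_0=y$, the law of $(X_{-1}-r_yy)/(\sigma y^{1-\nu/2})$ converges in total variation to the standard Gaussian law.*

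The leading term $\lambda y^\nu$ is a quasi-potential in the sense of Freidlin–Wentzell theory; see Kifer (1990) for discrete time. The main work is to show that $p$, divided by the first factor in (4), converges along geometric sequences.

Chains that satisfy these conditions are asymptotically independent, uniformly in the lag.

**Proposition 2.** *Under (C1)–(C3), there is a $c>0$ such that $\sup_{n\ge1}\mathbb P(X_n>y\mid X_0>y)\le\exp(-cy^\nu)$ for large $y$. If the chain is also strongly mixing at a geometric rate and $n\mathbb P(X_0>y_n)\to s\in(0,\infty)$, then $\mathbb P(\max_{1\le t\le n}X_t\le y_n)\to e^{-s}$.*

### 2.3 Examples

We consider three chains. The first is the autoregression $X_{t+1}=\alpha X_t+Z_{t+1}$, with $0<\alpha<1$ and standard Gaussian residuals. The conditions hold with $\nu=2$, $\rho=\alpha$, $\lambda=(1-\alpha^2)/2$ and $\Psi(r)=(r-\alpha)^2/2$. Equation (5) gives $A=B=0$, in agreement with the Gaussian stationary law.

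The other two chains have the form $X_{t+1}=X_t^\beta Z_{t+1}$ on $(0,\infty)$, and Theorem 4 below verifies their conditions. For the second, let $\beta=1/2$ and let $Z$ have density $\pi^{-1/2}e^{-z^2/4}$ on $z>0$. We obtain $\nu=\lambda=1$ and $A=B=0$. This is a product autoregression of McKenzie (1982), whose stationary law is standard exponential. So $\Pi$ is again constant.

For the third, let $0<\beta<1$ and
$$
X_{t+1}=X_t^{\beta}Z_{t+1},\qquad \mathbb P(Z>z)=\exp\{-(1-\beta)z^{1/(1-\beta)}\}. \tag{6}
$$
This is the HT limit of the inverted logistic distribution with parameter $1-\beta$, which is the closing example of Tendijck et al. (2022).

**Proposition 3.** *The stationary density of (6) satisfies (4) with $L=\log(1/\beta)$, $W(y)=\lambda y$, $\lambda=\beta^{-\beta/(1-\beta)}$ and $A=1/(4L)$. With $\omega_j=2\pi j/L$ and $\zeta$ the Riemann zeta function,*
$$
\log\Pi(t)=\mathrm{const}+\sum_{j\in\mathbb Z\setminus\{0\}}\frac{\zeta(\mathrm i\omega_j)}{2j\sinh(\pi\omega_j)}\exp\big[\mathrm i\omega_j\{t+\log(\lambda(1-\beta))\}\big].
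$$
*In particular, $\Pi$ is non-constant for every $\beta\in(0,1)$.*

The periodic factor therefore cannot be removed from Theorem 1. In the Kesten–Goldie setting, such factors arise from lattice multipliers (Grincevičius, 1975), whereas here the residual has a smooth density. The oscillation can be minute: for $\beta=0.65$, the factor $1/\sinh(\pi\omega_1)$ is below $10^{-19}$. Similar nearly constant functions occur for branching processes (Biggins and Bingham, 1991) and in Mahler's partition problem (de Bruijn, 1948).

## 3 Heffernan–Tawn model

We allow lower-order terms in the norming functions and in the residual density. We say that a function has a *power expansion* if, for every $N$, it equals a finite linear combination of real powers of $x$ plus $O(x^{-N})$ as $x\to\infty$.

**(H1)** Given $X_t=x>u>0$, we have $X_{t+1}=a(x)+b(x)Z$. The functions $a$ and $b>0$ are continuous on $[u,\infty)$ and have power expansions, with $a(x)=\alpha x+o(x)$ and $b(x)\sim x^\beta$. Here $0\le\alpha<1$ and $0<\beta<1$.

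**(H2)** The residual $Z$ has a bounded density $h$ such that, as $z\to\infty$,
$$
h(z)=C_hz^{\kappa}\exp\Big\{-\gamma z^\delta-\sum_i\gamma_iz^{\delta_i}+O(z^{-\varepsilon})\Big\}.
$$
Here $C_h,\gamma,\delta,\varepsilon>0$, the constants $\kappa$ and $\gamma_i$ are real, and the sum is finite with $0<\delta_i<\delta$.

Condition (H2) includes Gaussian residuals with any mean and the Weibull residuals of Tendijck et al. (2022). We call the model *pure* if $a(x)=\alpha x$, $b(x)=x^\beta$ and the sum in (H2) is empty. Define $\nu$, $\rho\in(0,1)$ and $\lambda$ by
$$
\nu=\delta(1-\beta),\qquad \rho^{\nu}=\beta+(1-\beta)\alpha\rho,\qquad \lambda=\frac{\gamma(1-\alpha\rho)^{\delta-1}}{(1-\beta)\rho^{\beta\delta}}. \tag{7}
$$
We show in the Appendix that $\rho$ is unique. Below the threshold, the transitions are arbitrary apart from one condition.

**(H3)** We have $\mathbb P(X_0>u)>0$. For some $\lambda'>\lambda$ and all large $y$, the transitions from $x\le u$ have densities with $\sup_{x\le u}k(x,y)\le\exp(-\lambda'y^\nu)$.

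Since $\delta>\nu$, this bound holds if the recursion in (H1) is also used for $x\le u$, with $a$ bounded above and $b>0$ bounded there.

**Theorem 4.** *Every stationary chain satisfying (H1)–(H3) satisfies (C1)–(C3) with the constants (7). Hence Theorem 1 holds, with*
$$
A=\frac{(1-\beta)(1+\kappa-\delta/2)}{2L},\qquad \sigma^{-2}=\frac{\lambda\nu(\delta\rho^{\nu-1}-\alpha)}{\rho(1-\alpha\rho)}.
$$
*For a pure model, $W(y)=\lambda y^\nu$ and*
$$
B=AL+L^{-1}\log\big\{C_h\sigma\sqrt{2\pi}\,\rho^{-\beta(1+\kappa)}(1-\alpha\rho)^{\kappa}\big\}.
$$

So the threshold, the transitions below it and the body of the residual distribution affect the limit (4) only through $\Pi$.

The HT model is fitted on Laplace margins, so it is natural to ask when the chain reproduces them. Under (H3), the inequality $\delta\ge(1-\beta)^{-1}$ for a single step is replaced by four equations.

**Corollary 5.** *For a stationary pure model satisfying (H1)–(H3), $e^{y}\mathbb P(X_0>y)$ stays bounded away from zero and infinity as $y\to\infty$ if and only if*
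$$
\delta=\frac1{1-\beta},\qquad \gamma=(1-\beta)\Big(\frac{\beta}{1-\alpha}\Big)^{\delta-1},\qquad \kappa=\frac\delta2-1,
$$
$$
C_h=\sqrt{\frac{\delta}{2\pi}}\;\frac{(1-\alpha+\alpha\beta)\,\beta^{\delta/2-1}}{(1-\alpha)^{(\delta-1)/2}}.
$$

Weibull residuals have $\kappa=\delta-1$, so they never satisfy these equations. Gaussian residuals in (1) also fail to give a tail of Laplace order. They require $\beta=1/2$, and then a non-zero mean adds a multiple of $y^{1/2}$ to $W$, while a zero mean gives $B=-1$. With either residual, Laplace margins can be maintained only by jumps from below the threshold that violate (H3).

We next consider extremal dependence. For $\xi>0$ and $\xi'\ge0$, let $S(\xi,\xi'):=\gamma(\xi'-\alpha\xi)_+^\delta\,\xi^{-\beta\delta}$, and define
$$
J_n:=\inf\Big\{\lambda\xi_0^\nu+\sum_{i=1}^nS(\xi_{i-1},\xi_i):\ \xi_0,\dots,\xi_n>0,\ \ \xi_0,\xi_n\ge1\Big\}. \tag{8}
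$$
Once the marginal tail is known, $\eta_n$ follows by minimising a rate function, as in Nolde and Wadsworth (2022).

**Theorem 6.** *For a stationary chain satisfying (H1)–(H3), the limit (2) exists and $\eta_n=\lambda/J_n\in(1/2,1)$. It depends only on $n$, $\alpha$, $\beta$ and $\delta$, and*
$$
\lim_{n\to\infty}\frac1n\log(2\eta_n-1)=-\nu\left\{\frac1{\log(1/\alpha)}+\frac1{\log(1/\rho)}\right\}^{-1},
$$
*where the first fraction is zero if $\alpha=0$. If $\delta=(1-\beta)^{-1}$, then*
$$
\eta_1=\big\{1+(1-\alpha)(1-\beta)\beta^{\beta/(1-\beta)}\big\}^{-1}.
$$

Tendijck et al. (2022) observe that one step with imposed Laplace margins can have $\eta<1/2$ although $\alpha,\beta>0$. By Theorem 6, this cannot happen for a stationary chain under (H1)–(H3).

Finally, we transform the chain to its own Laplace scale. Let $Y_t=\Lambda(X_t)$, where $\Lambda$ is non-decreasing and $\Lambda(x)=-\log\{2\mathbb P(X_0>x)\}$ for large $x$.

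**Proposition 7.** *Consider a stationary chain satisfying (H1)–(H3), and condition on $Y_0=v\to\infty$. There is a function $a_-(v)\sim\rho^\nu v$ such that*
$$
\{Y_{-1}-a_-(v)\}/v^{1/2}\ \xrightarrow{d}\ N\big(0,\ \lambda\nu^2\rho^{2\nu-2}\sigma^2\big).
$$
*If $\alpha>0$, there is also a function $a_+(v)\sim\alpha^\nu v$ such that*
$$
\{Y_1-a_+(v)\}/v^{1-1/\delta}\ \xrightarrow{d}\ \nu\lambda^{1/\delta}\alpha^{\nu-1}Z.
$$

Backwards in time, the scale exponent is thus $1/2$ and the residual is Gaussian, whatever the forward parameters. Forwards in time, when $\alpha>0$, the scale exponent is $\beta_+=1-1/\delta$, whatever the value of $\beta$. So $\delta=(1-\beta_+)^{-1}$, and the standardised chain attains the bound of Tendijck et al. (2022) with equality.

## 4 β-ARCH model

The first-order $\beta$-ARCH model of Guégan and Diebolt (1994), with an autoregressive term and standard Gaussian residuals, is
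$$
X_{t+1}=\alpha X_t+\big(v_0+v_1|X_t|^{2\beta}\big)^{1/2}Z_{t+1}, \tag{9}
$$
where $|\alpha|<1$, $0<\beta<1$ and $v_0,v_1>0$. It lies between the Gaussian autoregression and the ARCH model. Its transition density is positive and continuous, and $|x|$ is a drift function. So it has a unique stationary law, which is symmetric. Large negative values also produce large positive ones, and we therefore apply Theorem 1 to the Markov chain $|X_t|$.

**Proposition 8.** *Let $\nu=2(1-\beta)$, let $\rho\in(0,1)$ solve $\rho^\nu=\beta+(1-\beta)|\alpha|\rho$, and let $\lambda=(1-|\alpha|\rho)/(\nu v_1\rho^{2\beta})$. The stationary density of (9) satisfies*
$$
p(y)\sim y^{B}e^{-W(y)}\,\Pi(\log y),\qquad y\to\infty,
$$
*where $\Pi$ is continuous, positive and has period $L=\log(1/\rho)$. The quantities $W$ and $B$ are given in Table 1.*

| $\beta$ | $W(y)$ | $B$ |
|---|---|---|
| $(1/2,1)$ | $\lambda y^\nu$ | $L^{-1}\big[\tfrac12\log\{\rho/(2\rho^{\nu-1}-\lvert\alpha\rvert)\}+\mathbf 1\{\alpha=0\}\log2\big]$ |
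| $1/2$ | $2(1-\lvert\alpha\rvert)\,y/v_1$ | $-1+\big[v_0\lambda^2/2+\mathbf 1\{\alpha=0\}\log 2\big]/\log(2-\lvert\alpha\rvert)$ |
| $(0,1/2)$ | $\lambda y^\nu+\sum_{1\le i<\nu/(2\beta)}\lambda_iy^{\nu-2\beta i}$ | given by (5) |

*Table 1. Stationary tail of model (9). In the last row, the $\lambda_i$ and $c_*$ come from the recursion in Step 2 of the proof of Theorem 1.*

## Appendix A Proofs

The positive constants $C$ and $\varepsilon$ may change from line to line. We write $P$ for the transition operator.

### Proof of Theorem 1

Fix $w>0$ so small that $I=[\rho-w,\rho+w]$ lies in $(0,1)$ and in the neighbourhood in (C1), and that $\Psi''\ge\Psi''(\rho)/2$ on $I$. Then $\Psi\ge0$ on $I$. Let $c_0\in(0,\lambda)$ be a constant for which (C2) holds with this $w$.

**Step 1: localisation.** Let $V(x)=\exp\{(\lambda-c_0/2)x_+^\nu\}$. If $x/y\notin I$ and $y$ is large, then (C2) gives
$$
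k(x,y)V(y)/V(x)\le\exp\{-\tfrac12c_0\max(x,y)^\nu\}.
$$
If $x=ry$ with $r\in I$, then by (C1) the logarithm of the left side is $-y^\nu\{\Psi(r)+\tfrac12c_0(1-r^\nu)+o(1)\}$. After enlarging $y_0$, there is therefore a $c_1>0$ with
$$
k(x,y)V(y)\le V(x)\exp\{-c_1(x_+^\nu+y^\nu)\}\qquad\text{for all }x\text{ and all }y>y_0. \tag{10}
$$
We integrate over $y>y_0$ and bound the rest of $PV$ by $V(y_0)$. For some $c_2>0$, this gives
$$
PV(x)\le CV(x)e^{-c_2x_+^\nu},\qquad\text{and hence}\qquad P^nV\le2^{-n}V+C\quad(n\ge0). \tag{11}
$$
By stationarity, $\int\min(V,M)\,\mathrm d\mu\le\int\min(2^{-n}V+C,M)\,\mathrm d\mu$. Letting $n\to\infty$ and then $M\to\infty$ shows that $\int V\mathrm d\mu<\infty$. By (10), $p$ is bounded.

For $x/y\notin I$, condition (C2) also gives $k(x,y)\le V(x)\exp\{-(\lambda+c_0/2)y^\nu\}$. So, for large $y$, equation (3) becomes
$$
p(y)=y\int_Ik(ry,y)\,p(ry)\,\mathrm dr+p_0(y),\qquad 0\le p_0(y)\le Ce^{-(\lambda+c_0/2)y^\nu}. \tag{12}
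$$

**Step 2: construction of $W$.** Consider all non-empty finite sums, with repetition, of the gaps $\nu-\nu_j$, $1\le j\le d$. Only finitely many lie in any bounded interval. Let $e_1<\dots<e_q=\nu$ be those in $(0,\nu]$. Put $W(y)=\lambda y^\nu+\sum_{i<q}\lambda_iy^{\nu-e_i}$, with the $\lambda_i$ to be chosen, and
$$
E(r,y):=\sum_jS_j(r)y^{\nu_j}+W(ry)-W(y)=y^\nu\Big\{\Psi(r)+\sum_{i=1}^qy^{-e_i}\Psi_i(r)\Big\}.
$$
Here $\Psi_q=S_d$. For $i<q$, we have $\Psi_i(r)=\tilde S_i(r)-\lambda_i(1-r^{\nu-e_i})$, where $\tilde S_i=S_j$ if $\nu_j=\nu-e_i$, and $\tilde S_i=0$ if there is no such $j$.

For small $t\in\mathbb R^q$, the function $\Psi+\sum t_i\Psi_i$ is strictly convex on $I$. By the implicit function theorem, its minimiser and its minimum $M(t)$ are smooth in $t$. Moreover, $M(0)=0$ and $\partial_iM(0)=\Psi_i(\rho)$.

Expand $M$ by Taylor's theorem to an order exceeding $\nu/e_1$, and substitute $t_i=y^{-e_i}$. This gives
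$$
\min_{r\in I}E(r,y)=\sum_{i=1}^q\{\Psi_i(\rho)+m_i\}\,y^{\nu-e_i}+O(y^{-\varepsilon}),
$$
where $m_i$ is the sum of the coefficients of the monomials of degree at least two that produce $y^{-e_i}$. Such monomials involve only $t_1,\dots,t_{i-1}$. Hence $m_1=0$, and $m_i$ depends on no unknowns other than $\lambda_1,\dots,\lambda_{i-1}$. We can therefore define successively
$$
\lambda_i=\frac{\tilde S_i(\rho)+m_i}{1-\rho^{\nu-e_i}}\quad(i<q),\qquad c_*=S_d(\rho)+m_q .
$$
If $d=1$, then $q=1$ and $c_*=S_1(\rho)$.

Let $r_y$ be the minimiser of $E(\cdot,y)$ on $I$. It is a smooth function of the vector $(y^{-e_i})_i$. Hence, uniformly in $r\in I$,
$$
\begin{gathered}
E(r_y,y)=c_*+O(y^{-\varepsilon}),\qquad \partial_r^2E(r,y)=y^\nu\{\Psi''(r)+O(y^{-\varepsilon})\},\\
|r_y-\rho|+y\,|\mathrm dr_y/\mathrm dy|=O(y^{-\varepsilon}).
\end{gathered} \tag{13}
$$

**Step 3: one Laplace approximation.** Let $\ell(y)=\exp(A\log^2y+B\log y)$ and $g=\ell e^{-W}$, with $A$ and $B$ as in (5). For $r\in I$, define
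$$
Q_y(r):=\frac{y\,k(ry,y)\,g(ry)}{g(y)}=y^{1+\tau}e^{-E(r,y)}\,\frac{\ell(ry)}{\ell(y)}\,\{1+O(y^{-\varepsilon})\},
$$
and set $Q_y=0$ outside $I$. Write $r=r_y+\sigma y^{-\nu/2}z$. For $|z|\le\log y$, (13) gives
$$
E(r,y)=c_*+z^2/2+O(y^{-\varepsilon}),\qquad \ell(ry)/\ell(y)=y^{-2AL}e^{AL^2-BL}\{1+O(y^{-\varepsilon})\}.
$$
On this range, the choice (5) therefore gives $Q_y(r)\,\mathrm dr=(2\pi)^{-1/2}e^{-z^2/2}\{1+O(y^{-\varepsilon})\}\,\mathrm dz$.

On the rest of $I$, we have $E(r,y)\ge c_*-1+z^2/8$ and $\ell(ry)/\ell(y)\le y^C$. So that part contributes less than any negative power of $y$. Writing $\phi_y$ for the $N(r_y,\sigma^2y^{-\nu})$ density, we conclude that
$$
\int_{\mathbb R}|Q_y(r)-\phi_y(r)|\,\mathrm dr=O(y^{-\varepsilon}). \tag{14}
$$
By (12), the ratio $R:=p/g$ satisfies
$$
R(y)=\int_IQ_y(r)R(ry)\,\mathrm dr+p_0(y)/g(y),\qquad 0\le p_0(y)/g(y)=O(y^{-\varepsilon}). \tag{15}
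$$

**Step 4: $R$ is bounded above and away from zero.** Fix a large $y_1$, and put $y_n=y_1(\rho+w)^{1-n}$. Let $U_n$ and $u_n$ be the supremum and infimum of $R$ on $[(\rho-w)y_1,y_n]$. Step 1 gives $U_1<\infty$, and (C3) gives $u_1>0$.

If $y_n<y\le y_{n+1}$ and $r\in I$, then $ry\in[(\rho-w)y_1,y_n]$. Hence (14) and (15) give
$$
U_{n+1}\le(1+Cy_n^{-\varepsilon})U_n+Cy_n^{-\varepsilon},\qquad u_{n+1}\ge(1-Cy_n^{-\varepsilon})u_n .
$$
Here $C$ does not depend on $y_1$, so we may assume $Cy_1^{-\varepsilon}<1$. Since $\sum y_n^{-\varepsilon}<\infty$, we obtain $\sup U_n<\infty$ and $\inf u_n>0$.

**Step 5: convergence to a periodic function.** Set $R=0$ below $(\rho-w)y_1$, and let $N$ be standard Gaussian. Since $R$ is bounded, (14) and (15) imply
$$
R(y)=\mathbb E\,R\big(yr_y+\sigma y^{1-\nu/2}N\big)+O(y^{-\varepsilon}). \tag{16}
$$
For $v\in[1/2,2/\rho]$, put $y=\rho^{-n}v$ and $R_n(v)=R(\rho^{-n}v)$. Define the random map
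$$
\psi_n(v)=\frac v\rho\Big(r_y+\sigma y^{-\nu/2}N\,\mathbf 1\{|N|\le n\}\Big).
$$
By (13) and (16), there is a $\theta\in(0,1)$ such that, for all large $n$, all these $v$ and every value of $N$,
$$
|\psi_n(v)-v|\le\theta^n,\qquad|\psi_n'(v)-1|\le\theta^n,\qquad|R_n(v)-\mathbb E\,R_{n-1}(\psi_n(v))|\le\theta^n. \tag{17}
$$
Let $s_n=\sum_{j>n}\theta^j$ and $K_n=[1-s_n,\rho^{-1}+s_n]$. For large $n$, the map $\psi_n$ sends $K_n$ into $K_{n-1}$.

We smooth $R$ at one level and then carry that smoothness upwards. Fix a large $m$, and let $f_m(v)$ be the expectation in (16) at $y=\rho^{-m}v$. Then $|R_m-f_m|\le C\theta^m$ on $K_m$. The function $f_m$ is a Gaussian average of a bounded function. The derivative in $v$ of the mean is $O(y)$, and the standard deviation is $\sigma y^{1-\nu/2}$. Differentiating the Gaussian density therefore gives $\mathrm{Lip}(f_m)\le C\rho^{-m\nu/2}$.

For $n>m$, define $f_n(v)=\mathbb E f_{n-1}(\psi_n(v))$ on $K_n$. We have $\prod(1+\theta^j)<\infty$. So induction using (17) gives, on $K_n$,
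$$
|R_n-f_n|\le C\theta^m,\qquad \mathrm{Lip}(f_n)\le C\rho^{-m\nu/2},\qquad|f_n-f_{n-1}|\le C\rho^{-m\nu/2}\theta^n,
$$
with $C$ independent of $m$ and $n$. Consequently, for $n'>n\ge m$,
$$
\sup_{1\le v\le1/\rho}|R_{n'}(v)-R_n(v)|\le C\theta^m+C\rho^{-m\nu/2}\theta^n .
$$

Take $m=\lfloor cn\rfloor$, with $c\in(0,1)$ so small that $\rho^{-c\nu/2}\theta<1$. It follows that $R_n$ converges to a limit $R_\infty$ uniformly on $[1,1/\rho]$, at a geometric rate. For each fixed $m$, $R_\infty$ is within $C\theta^m$ of the Lipschitz function $\lim_nf_n$. Hence $R_\infty$ is continuous.

Since $R_n(1/\rho)=R_{n+1}(1)$, we have $R_\infty(1/\rho)=R_\infty(1)$. So $\Pi(t):=R_\infty(e^t)$ extends from $[0,L]$ to a continuous periodic function, which is positive by Step 4. A geometric rate in $n$ is a power rate in $y$, and (i) follows.

**Step 6: parts (ii) and (iii).** L'Hôpital's rule gives $\int_y^\infty g\sim g(y)/(\lambda\nu y^{\nu-1})$. For each $s>1$, the part of this integral beyond $sy$ is negligible. Since $\Pi$ is uniformly continuous and bounded away from zero, the tail formula in (ii) follows. The hazard rate is thus asymptotic to $\lambda\nu y^{\nu-1}$. Hence $\mathbb P\{X_0>y+t/(\lambda\nu y^{\nu-1})\}/\mathbb P(X_0>y)\to e^{-t}$, which is the Gumbel condition.

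Given $X_0=y$, the variable $X_{-1}/y$ has density $Q_y(r)R(ry)/R(y)$ on $I$. The ratio $R(ry)/R(y)$ is bounded. By (i), it tends to one as $y\to\infty$ and $r\to\rho$. Together with (14), this shows that the density differs from $\phi_y$ by $o(1)$ in $L^1$, which proves (iii). $\square$

### Proof of Proposition 2

By (11), $P^nV(x)\le PV(x)+C\le CV(x)e^{-c_2x_+^\nu}$ for all $n\ge1$, where we used $PV\ge1$. Markov's inequality and (4) then give, uniformly in $n$,
$$
\mathbb P(X_0>y,X_n>y)\le\frac{C}{V(y)}\int_y^\infty V(x)e^{-c_2x^\nu}p(x)\,\mathrm dx=\exp\{-(\lambda+c_2+o(1))y^\nu\}.
$$
This proves the first claim.

For the second, $y_n^\nu\sim\lambda^{-1}\log n$. So the conditional exceedance probabilities at level $y_n$ are at most $n^{-2\theta}$, for some $\theta\in(0,1)$. Divide $\{1,\dots,n\}$ into blocks of length $\lfloor n^\theta\rfloor$, separated by gaps of length $\lceil\log^2n\rceil$. The gaps and the incomplete last block contain an exceedance with probability $o(1)$. By Bonferroni's inequality, each block contains one with probability $\{1+o(1)\}n^\theta\,\mathbb P(X_0>y_n)$. Geometric mixing allows us to treat the blocks as independent, with total error $o(1)$. The limit $e^{-s}$ follows. $\square$

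### Proof of Proposition 3

We use Theorem 4, whose proof does not depend on this proposition. Let $w_j=(1-\beta)\beta^j$, and let $E_0,E_1,\dots$ be independent standard exponential variables. Iterating (6) shows that the stationary law is that of $X=(1-\beta)^{-1}\prod_{j\ge0}E_j^{w_j}$. Hence
$$
\mathbb EX^s=(1-\beta)^{-s}\prod_{j\ge0}\Gamma(1+w_js),\qquad s>0.
$$
Theorem 4 applies with $\alpha=0$, $\gamma=1-\beta$, $\delta=1/(1-\beta)$ and $\kappa=\delta-1$. It gives the stated $L$, $W$ and $A$.

The gamma density proportional to $y^se^{-\lambda y}$ has mass $O(\exp(-\varepsilon s^{1/3}))$ outside $|y-s/\lambda|\le s^{2/3}$. On this interval, $\ell(y)R(y)\sim\ell(s/\lambda)\Pi(\log(s/\lambda))$. Under the same density, the second moment of $\ell(y)\mathbf 1\{y>y_1\}$ is $\exp\{O(\log^2s)\}$. By the Cauchy–Schwarz inequality, the remaining range is therefore negligible, and
$$
\mathbb EX^s\sim\Gamma(1+s)\lambda^{-s-1}\ell(s/\lambda)\,\Pi(\log(s/\lambda)),\qquad s\to\infty.
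$$
Put $f(x)=\log\Gamma(1+x)-x\log x+x$. We have $\sum w_j=1$, $\sum w_j\log w_j=\log\{(1-\beta)/\lambda\}$ and $f(s)=\frac12\log(2\pi s)+o(1)$. Comparing the two expressions for $\mathbb EX^s$ gives
$$
\log\Pi(\log(s/\lambda))=\sum_{j\ge0}f(w_js)+\text{(a polynomial in }\log s)+o(1). \tag{18}
$$

We evaluate the sum by the Mellin transform method (Flajolet et al., 1995). For $0<\operatorname{Re}z<1$, Titchmarsh (1986, Section 2.9) gives
$$
\int_0^\infty\Big\{\frac{\Gamma'(1+x)}{\Gamma(1+x)}-\log x\Big\}x^{-z}\,\mathrm dx=-\frac{\pi\zeta(z)}{\sin\pi z}.
$$
The expression in braces is $f'(x)$. Integration by parts yields $\int_0^\infty f(x)x^{z-1}\mathrm dx=-\pi\zeta(-z)/(z\sin\pi z)$ for $-1<\operatorname{Re}z<0$. Mellin inversion and summation over $j$ give
$$
\sum_{j\ge0}f(w_js)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=-1/2}\frac{-\pi\zeta(-z)}{z\sin\pi z}\,\frac{(w_0s)^{-z}}{1-e^{Lz}}\,\mathrm dz .
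$$

Move the contour to $\operatorname{Re}z=1/2$, using horizontal segments at odd multiples of $\pi/L$. This is justified by the exponential growth of $\sin\pi z$ and the polynomial growth of $\zeta$. The new integral is $O(s^{-1/2})$. The pole at zero contributes a polynomial in $\log s$. The pole at $z=-\mathrm i\omega_j$, $j\ne0$, contributes
$$
\frac{\zeta(\mathrm i\omega_j)}{2j\sinh(\pi\omega_j)}\,(w_0s)^{\mathrm i\omega_j}.
$$
Substitute these into (18). Since $\log\Pi$ is bounded, the combined polynomial is constant. Periodicity then removes the $o(1)$ term, which proves the formula.

Finally, $\zeta$ has no zeros on $\operatorname{Re}z=1$ (Titchmarsh, 1986, Chapter 3). By the functional equation, $\zeta(\mathrm i\omega_j)\neq0$. So $\Pi$ is non-constant. $\square$

### Proof of Theorem 4

Let $S_0(r)=S(r,1)$. For $0<r<1$, let $G(r)=S_0(r)/(1-r^\nu)$. Differentiation gives
$$
\frac{G'(r)}{G(r)}=\frac{\delta D(r)}{r(1-r^\nu)(1-\alpha r)},\qquad D(r):=r^\nu-\beta-(1-\beta)\alpha r .
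$$
The function $D$ is convex or concave, and $D(0)<0<D(1)$. So it has exactly one zero $\rho$ in $(0,1)$, and $D'(\rho)>0$. Thus $\rho$ is the unique minimiser of $G$. Since $1-\rho^\nu=(1-\beta)(1-\alpha\rho)$, the minimum is the $\lambda$ in (7).

On $(0,1)$, we have $\Psi(r)=S_0(r)-\lambda(1-r^\nu)=(1-r^\nu)\{G(r)-\lambda\}$. Hence $\Psi(\rho)=\Psi'(\rho)=0$ and
$$
\Psi''(\rho)=\frac{\lambda\delta D'(\rho)}{\rho(1-\alpha\rho)}>0,
$$
which is the stated value of $\sigma^{-2}$. Also $\Psi>0$ on $[1,\infty)$. By homogeneity, for $\xi,\xi'>0$,
$$
S(\xi,\xi')-\lambda(\xi'^\nu-\xi^\nu)=\xi'^\nu\,\Psi(\xi/\xi')\ge0, \tag{19}
$$
with equality only if $\xi=\rho\xi'$.

*Condition (C1).* For $x>u$, we have $k(x,y)=h(z)/b(x)$, where $z=\{y-a(x)\}/b(x)$. Put $x=ry$ with $r$ near $\rho$. Up to $O(y^{-N})$ for any $N$, both $z/y^{1-\beta}$ and $b(x)/y^\beta$ are smooth functions of $r$ and of finitely many negative powers of $y$. Their limits, $(1-\alpha r)r^{-\beta}$ and $r^\beta$, are positive. Inserting them into (H2) and expanding in these negative powers gives (C1), with $\tau=\kappa(1-\beta)-\beta$. For a pure model, $d=1$ and $e^{-S_1(r)}=C_hr^{-\beta(1+\kappa)}(1-\alpha r)^\kappa$. The formulas for $A$ and $B$ now follow from (5).

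*Condition (C2).* For $x\le u$, this follows from (H3). Suppose that it fails for $x>u$ and some $w$. Then there are $x_n>u$ and $y_n\to\infty$ with $|x_n/y_n-\rho|\ge w$ such that, writing $M_n=\max(x_n,y_n)$,
$$
\limsup_n M_n^{-\nu}\{-\log k(x_n,y_n)+\lambda x_n^\nu-\lambda y_n^\nu\}\le0. \tag{20}
$$
Along a subsequence, $(x_n,y_n)/M_n\to(\xi,\xi')$ with $\max(\xi,\xi')=1$. Then $a(x_n)/M_n\to\alpha\xi$ and $b(x_n)/M_n^\beta\to\xi^\beta$.

The function $b$ is bounded away from zero. For each $\gamma'<\gamma$, we have $h(z)\le C\exp(-\gamma'z_+^\delta)$ on $\mathbb R$. So the expression in (20) tends to infinity if $\xi=0$. Otherwise its lower limit is at least $S(\xi,\xi')+\lambda\xi^\nu-\lambda\xi'^\nu$. This equals $\lambda$ if $\xi'=0$, and it is positive by (19) if $\xi'>0$. Each case contradicts (20).

*Condition (C3).* Take for $\mathcal D$ a compact subset of $(u,\infty)$ with positive mass, enlarge $y_0$ and use (H2). $\square$

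### Proof of Corollary 5

By Theorems 1 and 4, the tail has order $e^{-y}$ exactly when $\nu=1$, $\lambda=1$, $A=0$ and $B=0$. Suppose $\nu=1$, and write $D_0=1-\alpha+\alpha\beta$. Then $\beta\delta=\delta-1$ and
$$
\rho=\frac{\beta}{D_0},\qquad1-\alpha\rho=\frac{1-\alpha}{D_0},\qquad\lambda=\gamma\delta\Big(\frac{1-\alpha}\beta\Big)^{\delta-1},\qquad\sigma^{-2}=\frac{\lambda\delta D_0^3}{\beta(1-\alpha)}. \tag{21}
$$
Solving $\lambda=1$, $A=0$ and $B=0$ in turn gives the stated $\gamma$, $\kappa$ and $C_h$. $\square$

### Proof of Theorem 6

We call the expression minimised in (8) the cost of the path $\xi$. Write $L'=\log(1/\alpha)\in(0,\infty]$ and $L_*=(1/L+1/L')^{-1}$.

*An upper bound for $J_n$.* Let $i=\lfloor nL/(L+L')\rfloor$. Then $i<n$ and $\alpha^i\ge\rho^{n-i}$, with the convention $0^0=1$. Take $\xi_j=\alpha^j$ for $j\le i$, and $\xi_j=\rho^{n-j}$ for $j>i$. The first $i$ steps cost nothing. Since $S$ is non-increasing in its first argument, the equality case of (19) gives
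$$
2\lambda-J_n\ge\lambda\rho^{(n-i)\nu}\ge\lambda\rho^\nu e^{-n\nu L_*}>0. \tag{22}
$$

*A lower bound for the joint probability.* Fix an admissible path. Choose $K>\max_j\xi_j$ so that $\lambda K^\nu$ exceeds its cost. By (H1) and (H2), uniformly for $\xi_{j-1}y<x\le Ky$,
$$
\mathbb P(X_j>\xi_jy\mid X_{j-1}=x)\ge\exp[-\{S(\xi_{j-1},\xi_j)+o(1)\}y^\nu].
$$
Apply this successively to the events $\xi_jy<X_j\le Ky$. At each step we subtract $\mathbb P(X_j>Ky)$, which is negligible by Theorem 1 and the choice of $K$. Taking the infimum over paths gives
$$
\liminf_{y\to\infty}y^{-\nu}\log\mathbb P(X_0>y,X_n>y)\ge-J_n.
$$

*An upper bound for the joint probability.* By Theorem 1, we may again restrict to $\max_jX_j\le Ky$ for a large $K$. Extend $S$ by $S(0,\xi')=\lambda\xi'^\nu$, and fix $\xi\in[0,K]^{n+1}$ with $\xi_0,\xi_n\ge1$. The Markov property gives
$$
\lim_{\theta\downarrow0}\limsup_{y\to\infty}y^{-\nu}\log\mathbb P\big\{|(X_j)_+/y-\xi_j|<\theta\text{ for }0\le j\le n\big\}\le-\text{cost}(\xi).
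$$
Here the initial term is bounded by Theorem 1, and a step with $\xi_{j-1}>0$ by (H1) and (H2). For a step with $\xi_{j-1}=0<\xi_j$, the states $x\le u$ are covered by (H3). The states $u<x\le\theta y$ have an exponent that diverges as $\theta\downarrow0$.

The inequality $S(\xi,\xi')\ge\lambda(\xi'^\nu-\xi^\nu)$ still holds for the extension. So a path that visits zero costs at least $2\lambda$, which exceeds $J_n$ by (22). A finite covering of the compact set of paths now gives the matching upper bound.

Thus $\eta_n=\lambda/J_n$. It exceeds $1/2$ by (22), and it is less than one by Proposition 2. It does not depend on $\gamma$, because $\lambda$ and $J_n$ are both proportional to $\gamma$.

*The rate of decay.* Take an admissible path with cost below $2\lambda$, and let $\xi_i$ be its smallest entry. By (19), its cost equals
$$
\lambda(\xi_0^\nu+\xi_n^\nu-\xi_i^\nu)+\sum_{1\le j\le i}\gamma\,\xi_{j-1}^\nu\Big(\frac{\xi_j}{\xi_{j-1}}-\alpha\Big)_+^\delta+\sum_{j>i}\xi_j^\nu\,\Psi\Big(\frac{\xi_{j-1}}{\xi_j}\Big).
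$$
It follows that $\xi_0^\nu,\xi_n^\nu<2$, that $2\lambda-\text{cost}\le\lambda\xi_i^\nu$, and that
$$
\sum_{1\le j\le i}\gamma\Big(\frac{\xi_j}{\xi_{j-1}}-\alpha\Big)_+^\delta+\sum_{j>i}\Psi\Big(\frac{\xi_{j-1}}{\xi_j}\Big)<\lambda .
$$

Fix a small $\theta>0$. The function $\Psi$ tends to infinity at infinity and is bounded away from zero on $[\rho+\theta,\infty)$. So the ratios in both sums are bounded, uniformly in $n$. Moreover, only a bounded number of them exceed $\alpha+\theta$ in the first sum, or $\rho+\theta$ in the second. Hence
$$
\xi_i\le C_\theta\min\{(\alpha+\theta)^i,\ (\rho+\theta)^{n-i}\}.
$$
Maximising over $i$ and letting $\theta\downarrow0$ gives $\limsup n^{-1}\log(2\lambda-J_n)\le-\nu L_*$. We have $2\eta_n-1=(2\lambda-J_n)/J_n$ and $\lambda\le J_n\le2\lambda$. Together with (22), this proves the stated limit.

*The case $\nu=1$.* We have $J_1=\lambda+\inf_{r\ge1}\Psi(r)$. Now $S_0(r)=\gamma r(r^{-1}-\alpha)_+^\delta$ is convex, since it is the perspective of a convex function. So $\Psi$ is convex, with its minimum at $\rho<1$. Hence $J_1=\lambda+\gamma(1-\alpha)^\delta$, and (21) gives $\eta_1$. $\square$

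### Proof of Proposition 7

By Theorem 1, $\Lambda$ is absolutely continuous and strictly increasing for large arguments, with $\Lambda'(x)\sim\lambda\nu x^{\nu-1}$. Write $v=\Lambda(y)\sim\lambda y^\nu$, and put $a_-(v)=\Lambda(r_yy)$. Theorem 1(iii) gives
$$
Y_{-1}-a_-(v)=\lambda\nu(\rho y)^{\nu-1}\sigma y^{1-\nu/2}N_y\{1+o_p(1)\},
$$
where $N_y$ converges in law to a standard Gaussian. If $\alpha>0$, put $a_+(v)=\Lambda(a(y))$. Then
$$
Y_1-a_+(v)=\lambda\nu(\alpha y)^{\nu-1}y^\beta Z\{1+o_p(1)\}.
$$
Both limits follow from $y^\nu\sim v/\lambda$ and $\nu-1+\beta=\nu(1-1/\delta)$. $\square$

### Proof of Proposition 8

The chain $|X_t|$ has transition density $k=k_++k_-$ on $y>0$, where $k_\pm(x,\cdot)$ is the $N(\pm|\alpha|x,\ v_0+v_1x^{2\beta})$ density. The kernel $k_+$ has the form (H1)–(H2), with $a(x)=|\alpha|x$, $b(x)=(v_0/v_1+x^{2\beta})^{1/2}$ and $N(0,v_1)$ residuals. It also satisfies the bound in (H3) for $0\le x\le u$.

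The verification of (C1) and (C2) in Theorem 4 did not use stationarity, so it applies to $k_+$. Since $k\le2k_+$, the kernel $k$ satisfies (C2). If $\alpha=0$, then $k=2k_+$. Otherwise, $k_-/k_+\le\exp(-\varepsilon y^\nu)$ for $x/y$ near $\rho$. So $k$ satisfies (C1), and (C3) holds because $k$ is positive and continuous. We have $A=0$, since $\kappa=0$ and $\delta=2$.

For large $y$, the exponent of $k_+(ry,y)$ is
$$
-\frac{(1-|\alpha|r)^2}{2v_1}\sum_{i\ge0}\Big(-\frac{v_0}{v_1}\Big)^ir^{-2\beta(i+1)}\,y^{\nu-2\beta i}.
$$

- If $\beta>1/2$, the terms with $i\ge1$ are $O(y^{-\varepsilon})$. The formula for a pure model applies, with $C_h=(2\pi v_1)^{-1/2}$ doubled when $\alpha=0$.
- If $\beta=1/2$, then $\rho=1/(2-|\alpha|)$, and the term $i=1$ also adds $-v_0\lambda^2/2$ to $S_1(\rho)$.
- If $\beta<1/2$, the gaps smaller than $\nu$ are multiples of $2\beta$.

These cases give the three rows of Table 1. By symmetry, the density of $X_t$ is half that of $|X_t|$, and this factor is absorbed into $\Pi$. $\square$

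## References

Alsmeyer, G., Brofferio, S. and Buraczewski, D. (2021). Asymptotically linear iterated function systems on the real line. arXiv:2102.02299.

Biggins, J. D. and Bingham, N. H. (1991). Near-constancy phenomena in branching processes. *Mathematical Proceedings of the Cambridge Philosophical Society*, 110:545–558.

Borkovec, M. and Klüppelberg, C. (2001). The tail of the stationary distribution of an autoregressive process with ARCH(1) errors. *Annals of Applied Probability*, 11:1220–1241.

de Bruijn, N. G. (1948). On Mahler's partition problem. *Indagationes Mathematicae*, 10:210–220.

Diebolt, J. and Guégan, D. (1993). Tail behaviour of the stationary density of general non-linear autoregressive processes of order 1. *Journal of Applied Probability*, 30:315–329.

Flajolet, P., Gourdon, X. and Dumas, P. (1995). Mellin transforms and asymptotics: harmonic sums. *Theoretical Computer Science*, 144:3–58.

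Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. *Annals of Applied Probability*, 1:126–166.

Grincevičius, A. K. (1975). One limit distribution for a random walk on the line. *Lithuanian Mathematical Journal*, 15:580–589.

Guégan, D. and Diebolt, J. (1994). Probabilistic properties of the β-ARCH model. *Statistica Sinica*, 4:71–87.

Heffernan, J. E. and Tawn, J. A. (2004). A conditional approach for multivariate extreme values (with discussion). *Journal of the Royal Statistical Society, Series B*, 66:497–546.

Hitczenko, P. and Wesołowski, J. (2009). Perpetuities with thin tails revisited. *Annals of Applied Probability*, 19:2080–2101.

Keef, C., Papastathopoulos, I. and Tawn, J. A. (2013). Estimation of the conditional distribution of a multivariate variable given that one of its components is large: additional constraints for the Heffernan and Tawn model. *Journal of Multivariate Analysis*, 115:396–404.

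Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Mathematica*, 131:207–248.

Kifer, Y. (1990). A discrete-time version of the Wentzell–Freidlin theory. *Annals of Probability*, 18:1676–1692.

Klüppelberg, C. and Lindner, A. (2005). Extreme value theory for moving average processes with light-tailed innovations. *Bernoulli*, 11:381–410.

Ledford, A. W. and Tawn, J. A. (1996). Statistics for near independence in multivariate extreme values. *Biometrika*, 83:169–187.

McKenzie, E. (1982). Product autoregression: a time-series characterization of the gamma distribution. *Journal of Applied Probability*, 19:463–468.

Nolde, N. and Wadsworth, J. L. (2022). Linking representations for multivariate extremes via a limit set. *Advances in Applied Probability*, 54:688–717.

Papastathopoulos, I., Strokorb, K., Tawn, J. A. and Butler, A. (2017). Extreme events of Markov chains. *Advances in Applied Probability*, 49:134–161.

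Rootzén, H. (1987). A ratio limit theorem for the tails of weighted sums. *Annals of Probability*, 15:728–747.

Tendijck, S., Tawn, J. and Jonathan, P. (2022). Extremal characteristics of conditional models. arXiv:2202.11673.

Titchmarsh, E. C. (1986). *The Theory of the Riemann Zeta-Function*, 2nd edition. Oxford University Press.

Winter, H. C. and Tawn, J. A. (2016). Modelling heatwaves in central France: a case-study in extremal dependence. *Journal of the Royal Statistical Society, Series C*, 65:345–365.
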